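# Minimum Power for Mixed-Delay Streaming over Block Rayleigh Fading Channels without Feedback in the Low SNR Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter without feedback cannot tell which data a fading channel has served, so it cannot run an ordinary queue. We consider an i.i.d. block Rayleigh fading channel with gains known only to the receiver, unlimited bandwidth and long packets. It carries an urgent stream and a delay-tolerant stream, with constant rates $\theta_1,\theta_2$ and average delays $D_1,D_2$. When $D_2$ is unconstrained, we prove that the minimum normalized power over all causal codes is exactly $\theta_1+\theta_2+\theta_1/(\sqrt{1+2D_1}-1)$, for every $D_1>0$. For fixed $D_1$ and $D_2\to\infty$, with data deliverable in any order, the additional power is $(\Gamma+o(1))/D_2$, where $\Gamma$ is explicit. Coding the streams separately costs $(1+o(1))\theta_2/\sqrt{2D_2}$ instead. Joint coding with an urgent stream thus gives the tolerant stream the delay scaling of a queue with acknowledgements, although no feedback is used.

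**Keywords:** block Rayleigh fading channel, streaming without feedback, mixed delay constraints, power–delay tradeoff, memoryless property.

## I. Introduction

Wireless links commonly carry urgent traffic, such as voice or control data, next to traffic that can wait. Broadcast, satellite and simple sensor links must often do so without a return channel. A basic question is then *how much power a fading channel needs to serve each stream with its own delay*.

Ergodic capacity ignores delay, and at low signal-to-noise ratio (SNR) it gives the limit $E_b/N_0=\ln 2$ [2]. Effective capacity [3] and the power–delay tradeoff of Berry and Gallager [4] bring delay in through a transmit buffer. Dong and Fan [1] solved this buffer exactly for a constant-rate stream on the low-SNR block Rayleigh channel. At load $\theta$, its average delay in whole blocks is $\theta(2-\theta)/(2(1-\theta))$. These queues remove data once they are served, so the transmitter must know the gains or receive acknowledgements.

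Without feedback, delay becomes a coding problem. A tree code is decoded at the ends of the busy periods of a virtual queue, which makes its delay tractable [5], [6]. Tree codes attain the optimal diversity–multiplexing tradeoff at high SNR [7], and related schemes were compared under a common deadline in [8]. On erasure channels they give the best decoding exponent within the class of full-rank codes [9]. For two delay classes, [10] gave achievable rates on fading channels. The capacity region is known for a deterministic burst erasure model [11], [12]. To our knowledge, the optimal tradeoff between power and average delay without feedback has not been found for a fading channel, even for one stream.

In this paper we study that tradeoff for the channel of [1], with unlimited bandwidth and long packets. Codes may be nonlinear, may vary their power in time, and may deliver parts of packets in any order. Let $P^*(D_1,D_2)$ be the minimum power, and put $\kappa_0=1/(\sqrt{1+2D_1}-1)$. We prove that, for every $D_1>0$,
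$$P^*(D_1,\infty)=\theta_1(1+\kappa_0)+\theta_2, \tag{1}$$
and that, for fixed $\theta_1,\theta_2,D_1>0$ and $D_2\to\infty$,
$$P^*(D_1,D_2)=P^*(D_1,\infty)+\frac{\Gamma+o(1)}{D_2},\qquad \Gamma=\frac{2\theta_2^2\,(2\kappa_0+3)}{9\theta_1\,\kappa_0(1+\kappa_0)}. \tag{2}$$

For one stream, (1) says that the least average delay at load $\theta$ is $\theta(2-\theta)/(2(1-\theta)^2)$. Removing feedback therefore multiplies the delay of [1] by exactly $1/(1-\theta)$. By (2), a second stream escapes this loss of order. With a small excess power $\Delta$, its delay is of order $1/\Delta$, whereas separate coding gives order $1/\Delta^2$.

The code behind (2) lets the two streams share redundancy. Overlapping the codewords of two streams is an idea from [11], [12]. Here a shared signal serves the tolerant stream until that stream has collected enough, and serves the urgent stream afterwards. The transmitter never needs to know when the switch happens.

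The main challenge is the converse, because a general code has no queue and no busy periods. We run the queue of [1] alongside the code and use it to cut the service process at a random point inside a block. As observed in [1], the remainder of that block is distributed as a whole block. An integration by parts then bounds the amount of recently decoded data by the service that the code wastes.

Section II gives the model and the queueing tools. Section III proves (1), and Section IV proves (2). Section V evaluates the formulas, and Section VI concludes.

## II. System Model and Queueing Formulation

### A. The Block Fading Channel Model

In block $t$ the receiver observes $Y_t=\sqrt{s_t}\,X_t+N_t$, where $N_t$ is standard complex Gaussian noise. The power gains $s_t$ are i.i.d. exponential with mean 1. The receiver knows them, and the transmitter has neither channel knowledge nor feedback.

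The dimension of $X_t$ is finite but may be chosen freely. A block with energy $E$ then offers $s_tE$ nats, which is the low-SNR service of [1]. Our lower bounds hold in particular at every finite bandwidth.

At the start of each block, an *urgent* packet of $\theta_1L$ nats and a *tolerant* packet of $\theta_2L$ nats arrive, with $\theta_1>0$ and $\theta_2\ge0$. Packets are independent and uniform. Sizes are measured in units of $L$ nats, and rounding is ignored.

A *scheme* of horizon $T$ divides each packet into finitely many *segments* of fixed sizes. For each $L$ it specifies $X_t$ as a function of the packets of blocks $1,\dots,t$, subject to
$$\sum_{t=1}^T \mathsf E\|X_t\|^2\le PTL .$$
For given gains, a segment is *decodable at $t$* if the error probability of its best estimate from $Y_1,\dots,Y_t$ tends to 0 as $L\to\infty$. Let $U_{k,t}$ be the total size of the segments of stream $k$ that have arrived by block $t$ but are not decodable at $t$.

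Following Little's law, we call $(P,D_1,D_2)$ *achievable* if there are schemes with
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E U_{k,t}\le\theta_kD_k,\qquad k=1,2 .$$
For $D_2=\infty$ the second condition is replaced by $\mathsf EU_{2,T}=o(T)$. Data decoded in their arrival block have delay zero. The infimum of achievable $P$ is $P^*(D_1,D_2)$.

For a power margin $\kappa>0$, define
$$d(\kappa)=\frac1\kappa+\frac1{2\kappa^2},\qquad c(\kappa)=-d'(\kappa)=\frac{1+\kappa}{\kappa^3},\qquad m(\kappa)=d(\kappa)+\kappa c(\kappa).$$
Then $d(\kappa_0)=D_1$. We write
$$c_0=c(\kappa_0),\qquad \chi=\frac{d''(\kappa_0)}{c_0}=\frac{2\kappa_0+3}{\kappa_0(1+\kappa_0)},\qquad\text{so that}\qquad \Gamma=\frac{2\chi\theta_2^2}{9\theta_1}.$$

### B. The Reference Queue

Extend the gains to all $t\in\mathbb Z$, and let $\mathcal F_t$ be generated by the gains up to block $t$. Put $S_0=0$ and $S_t-S_{t-1}=s_t$. Block $t$ occupies the interval $(S_{t-1},S_t]$ of the *service axis*, and $u(x)$ denotes the block containing the point $x$.

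Given $\kappa$, let $\vartheta=1/(1+\kappa)$ and $\varepsilon=1-\vartheta=\kappa\vartheta$. Define
$$Z_t=S_t-\vartheta t,\qquad M_t=\max_{v\le t}Z_v,\qquad Q_t=M_t-Z_t .$$
Thus $Q_t$ is the stationary backlog of the queue in [1] at load $\vartheta$. Let $a_t\ge0$ be the time since $Q$ was last zero.

For a level $y$, let $u$ be the first block with $Z_u\ge y$, and put $x(y)=y+\vartheta u$. This point lies in block $u$. Let $H$ be an independent exponential variable with mean 1. The *cut* for time $t$ is
$$x_t=x(M_t-H/\kappa),\qquad u_t=u(x_t).$$

**Lemma 1.**

(a) $\mathsf Ea_t=d(\kappa)$. Given $H/\kappa=h$, the variable $t-u_t$ has mean $d(\kappa)+h/\varepsilon$, and $(t-u_t)/h\to1/\varepsilon$ in probability as $h\to\infty$. Hence $\mathsf E[t-u_t]=m(\kappa)$.

(b) The cut $x_t$ is nondecreasing in $\kappa$. Both $t-u_t$ and $S_t-x_t$ have exponential tails, and $\mathsf E[S_t-x_t]$ is smooth in $\kappa$.

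(c) With $\phi(q)=(1+\varepsilon q)/\varepsilon^2$,
$$\mathsf E\Big[\sum_{t\ge j}e^{-\kappa(M_t-M_j)}\,\Big|\,\mathcal F_j\Big]=\phi(Q_j).$$

*Proof.* The zeros of $Q$ divide time into i.i.d. cycles, with length distributed as $B=\min\{n\ge1:S_n>n\vartheta\}$. Counting the Poisson points $S_i$ in successive intervals of length $\vartheta$ identifies $B$ with the total progeny of a Poisson($\vartheta$) branching process. So $\mathsf EB=\varepsilon^{-1}$ and $\mathsf EB^2=\varepsilon^{-3}$. By memorylessness, the increase of $M$ at the end of a cycle is exponential with mean 1 and independent of the cycle length.

(a) The renewal formula gives $\mathsf Ea_t=\mathsf E[B(B-1)]/(2\mathsf EB)=d(\kappa)$. The number of complete cycles between $u_t$ and $t-a_t$ is Poisson with mean $h$, independently of their lengths. The claims follow, since $1/(\kappa\varepsilon)=\kappa c(\kappa)$.

(b) We have
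$$u_t=\min\Big\{u\le t:\max_{u\le v\le t}(Z_v-Z_u)\le H/\kappa\Big\} \tag{3}$$
and $x_t=S_{u_t}-H/\kappa+\max_{u_t\le v\le t}(Z_v-Z_{u_t})$. The increments of $Z$ increase with $\kappa$, which proves monotonicity. If $t-u_t\ge n$, then $Z_t-Z_{t-n'}\le H/\kappa$ for some $n'\ge n$, so Chernoff's bound gives an exponential tail. The remaining claims follow from
$$S_t-x_t=H/\kappa-Q_t+\vartheta(t-u_t)$$
and the Pollaczek–Khinchine mean $\mathsf EQ_t=\vartheta^2/(2\varepsilon)$.

(c) By Wald's identity, the next zero of $Q$ comes after $(1+Q_j)/\varepsilon$ blocks on average. Each increase of $M$ multiplies the summand by an independent factor of mean $\vartheta$. The total is $(1+Q_j)/\varepsilon+\sum_{k\ge1}\vartheta^k/\varepsilon=\phi(Q_j)$. ∎

We will also use integration by parts. If $\xi$ is exponential with mean 1, and $F$ is locally Lipschitz with $F$ and $F'$ of polynomial growth, then
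$$\mathsf E[\xi F'(\xi)]=\mathsf E[(\xi-1)F(\xi)]. \tag{4}$$

### C. The Service Wasted by a Code

Fix a scheme. Let $\Omega$ denote all its packets, and $\Omega_{\mathcal B}$ the segments in a set $\mathcal B$, whose total size is $|\mathcal B|$. For a gain vector $s\in[0,\infty)^T$, consider $L^{-1}I(\Omega;Y_1,\dots,Y_T\mid\Omega_{\mathcal B})$.

An observation with gains $s+y$, where $y\ge0$, is equivalent to two observations with gains $s$ and $y$ and independent noises. The information added by the second lies between 0 and $\sum_iy_i\mathsf E\|X_i\|^2$. It is nonincreasing in $s$, because the observations are conditionally independent given $\Omega$.

By the Arzelà–Ascoli theorem, these functions converge along a subsequence of $L$ to limits $I^{\mathcal B}(s)$. There are numbers $P_i\ge0$ with $\sum_{i=1}^TP_i=PT$ such that
$$I^{\mathcal B}(s+y)-I^{\mathcal B}(s)\ \text{ lies in }\Big[0,\sum_iP_iy_i\Big]\text{ and is nonincreasing in }s. \tag{5}$$
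In particular, $I^{\mathcal B}$ is concave along nonnegative directions. Put $I=I^{\emptyset}$. Outside $1\le i\le T$ we set $P_i=0$, and $I$ does not depend on $s_i$.

Let $I[x]$ be the value of $I$ when only the service up to the point $x$ is kept. That is, block $u=u(x)$ has gain $x-S_{u-1}$ and later blocks have gain zero. Write $I_t=I[S_t]$. The *waste* in block $t$ is
$$w_t=P_ts_t-(I_t-I_{t-1})\in[0,P_ts_t].$$
Each $I_t$ is a Lipschitz function of the gains, so it is almost surely differentiable. With $\partial_i=\partial/\partial s_i$, define
$$J_t(x)=I_t-I[x]-\int_x^{S_t}\partial_{u(y)}I_t\,dy\quad\text{for }x\le S_t,$$
and $J_t(x)=0$ for $x>S_t$.

The next lemma says that decoding forces the mutual information to bend. Arguments of this kind are familiar from the I-MMSE relation [13] and from priority encoding [14].

**Lemma 2.** Almost surely, the following hold.

(a) For $x\le x'\le S_t$, we have $0\le J_t(x)-J_t(x')\le\int_x^{x'}P_{u(y)}\,dy$.

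(b) For $1\le t\le T$ and $x\le S_t$, we have $J_t(x)\ge|\mathcal B|$, where $\mathcal B$ consists of the segments that arrive after block $u(x)$ and are decodable at $t$.

*Proof.* (a) By (5), the slope of $I[y]$ inside a block $i\le t$ lies between $\partial_iI_t$ and $P_i$, and $\partial_iI_t\ge0$.

(b) Multiply the service between $x$ and $S_t$ by $\lambda\ge0$, and discard later service. Let $F(\lambda)$ and $F^{\mathcal B}(\lambda)$ be the increases of $I$ and $I^{\mathcal B}$ over their values at $\lambda=0$. Then $J_t(x)=F(1)-F'(1)$.

At $\lambda=0$ the observation is independent of $\Omega_{\mathcal B}$, by causality. The chain rule and Fano's inequality therefore give $F(\lambda)=F^{\mathcal B}(\lambda)+|\mathcal B|$ for all $\lambda\ge1$. Since $F^{\mathcal B}$ is concave and vanishes at 0, we get $F'(1)\le F^{\mathcal B}(1)=F(1)-|\mathcal B|$. ∎

For time averages we write $\langle A_t\rangle=T^{-1}\sum_{t\in\mathbb Z}\mathsf EA_t$. In the converse proofs we drop terms that vanish as $T\to\infty$ with all other parameters fixed.

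For an achievable triple, $\mathsf EU_{k,T}=o(T)$ for both streams. When $D_k$ is finite, this follows by averaging $U_{k,T}\le U_{k,t}+\theta_k(T-t)$ over the last $\sqrt T$ blocks. Fano's inequality then gives $\mathsf EI_T=(\theta_1+\theta_2)T-o(T)$, so
$$\langle w_t\rangle=\bar w:=P-\theta_1-\theta_2. \tag{6}$$

## III. Minimum Power

### A. A Decoding Condition

Our codes use orthogonal signalling, as in [15]. A *signal* $j$ has a block $t_j$, a power $p_j$, and a *label* $\mathcal A_j$, which is a set of segments that have arrived by block $t_j$. One coordinate of $X_{t_j}$ is reserved for each possible value of the label. The coordinate of the actual value carries amplitude $\sqrt{p_jL}$, and the others carry zero.

**Lemma 3.** All segments of a set $\mathcal N$ are decodable at $t$ if every nonempty $\mathcal B\subseteq\mathcal N$ satisfies
$$|\mathcal B|<\sum\big\{p_js_{t_j}:\ t_j\le t,\ \mathcal A_j\subseteq\mathcal N,\ \mathcal A_j\cap\mathcal B\ne\emptyset\big\}.$$

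*Proof.* Accept a candidate value of $\Omega_{\mathcal N}$ if, for each signal with $t_j\le t$ and $\mathcal A_j\subseteq\mathcal N$, the matching output has real part at least $\sqrt{p_js_{t_j}L}-L^{1/4}$. The true value is accepted with probability tending to 1. A coordinate containing only noise passes with probability at most $e^{-p_js_{t_j}L+o(L)}$. At most $e^{|\mathcal B|L}$ candidates are wrong exactly on $\mathcal B$, so a union bound finishes the proof. ∎

### B. The Cost of Early Decoding

The following lemma is the main step of both converses. Define
$$G_j=\sum_{t\ge j}\big[J_j(x_t)-J_{j-1}(x_t)\big].$$
By Lemma 2(a), each term is at most $\sum_{u_t\le i\le j}P_is_i$ in absolute value. With Lemma 1(b), this justifies the interchanges of sums and expectations below. In particular, $\langle G_j\rangle=\langle J_t(x_t)\rangle$.

**Lemma 4.** For every constant $\kappa>0$,
$$\mathsf EG_j\le c(\kappa)\,\mathsf Ew_j. \tag{7}$$
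If instead $\kappa$ is $\mathcal F_r$-measurable for some $r<j$, with values in a compact interval of $(0,\infty)$, then
$$\mathsf EG_j\le\mathsf E[c(\kappa)w_j]+Ce^{-(j-r)/C}\sum_{i\le j}P_ie^{-(j-i)/C}, \tag{8}$$
where $C$ depends only on that interval.

*Proof.* Levels above $M_j$ give cuts beyond $S_j$, which contribute nothing. Averaging over $H$ and using Lemma 1(c),
$$\mathsf EG_j=\mathsf E\int_{-\infty}^{M_j}\kappa e^{-\kappa(M_j-y)}\phi(Q_j)\,[J_j-J_{j-1}](x(y))\,dy. \tag{9}$$
For $x$ in a block $u\le j$, put $\xi_u=S_u-x$, $\xi_i=s_i$ for $i>u$, and $\mathcal D=\sum_{i=u}^j\xi_i\partial_i$. The definitions of $J$ and $w$ give
$$J_j(x)-J_{j-1}(x)=\mathcal Dw_j-w_j+\mathbf 1\{u=j\}\,w_j\big|_{s_j=x-S_{j-1}}. \tag{10}$$

Split (9) according to $u=u(x(y))$, and write $y=M_{u-1}+z$ with $z>0$. This level is crossed in block $u$ exactly when $s_u\ge Q_{u-1}+\vartheta+z$, and $\xi_u$ is then the excess. Condition on $\mathcal F_{u-1}$ and on this event. By memorylessness, $\xi_u,\dots,\xi_j$ are i.i.d. exponential with mean 1.

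Write $a=a_j$, $Q=Q_j$, $\sigma=j-a\ge u$ and $b=S_j-S_\sigma$. Then
$$h:=M_j-y=\sum_{i=u}^{\sigma}\xi_i-\vartheta(\sigma-u),\qquad Q=\vartheta a-b .$$
Both $h$ and $Q$ are continuous and piecewise linear in $\xi$. Almost everywhere, $\mathcal Dh=h+\vartheta(\sigma-u)$ and $\mathcal DQ=-b$.

Let $g=e^{-\kappa h}\phi(Q)$. Applying (4) to $gw_j$ in each coordinate, under the conditional law,
$$\begin{aligned}
\mathsf E[g(\mathcal Dw_j-w_j)]&=\mathsf E\Big[w_j\Big(\Big(\sum_{i=u}^j(\xi_i-1)-1\Big)g-\mathcal Dg\Big)\Big]\\
&\overset{(a)}{=}\mathsf E\big[w_je^{-\kappa h}\Psi(h)\big],
\end{aligned}$$
where
$$\Psi(h)=\phi(Q)\,(h/\vartheta-2+b-a)+b/\varepsilon .$$
In (a), the terms in $\sigma-u$ cancel because $(1+\kappa)\vartheta=1$.

Summing over $u$ and integrating over $z$ is the same as integrating over $h\in(0,\infty)$. Since $\kappa\vartheta=\varepsilon$ and $b+Q=\vartheta a$,
$$\begin{aligned}
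\varepsilon^2\int_0^\infty\kappa e^{-\kappa h}\Psi(h)\,dh&=(1+\varepsilon Q)(\varepsilon^{-1}-2+b-a)+\varepsilon b\\
&=\varepsilon^{-1}-2-\varepsilon(1+Q)(a-b)-2\varepsilon Q\\
&\le\varepsilon^{-1}-2,
\end{aligned}$$
where the last step uses $b\le a$. As $w_j\ge0$, the first two terms of (10) contribute at most $(\varepsilon^{-3}-2\varepsilon^{-2})\mathsf Ew_j$.

In the last term of (10) we have $u=j$, $Q=0$ and $h=\xi_j$. Its contribution is
$$\kappa\vartheta\,\phi(0)\,\mathsf E\int_{Q_{j-1}+\vartheta}^\infty e^{-s}\,w_j\big|_{s_j=s}\,ds\le\varepsilon^{-1}\mathsf Ew_j .$$
The coefficients add up to $(1-\varepsilon)^2/\varepsilon^3=c(\kappa)$, which proves (7).

If $\kappa$ is $\mathcal F_r$-measurable, the calculation is unchanged for $u>r$, and two errors remain. First, the cuts with $u_t\le r$ contribute at most
$$\sum_{t\ge j}\sum_{i\le j}P_i\,\mathsf E[s_i;\ u_t\le\min(i,r)].$$
Second, the integral of $\Psi$ lacks the range $h\ge M_j-M_r$. Since $|\Psi(h)|\le C(1+h)(1+a_j)^2$, restoring that range costs at most
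$$CP_j\,\mathsf E[s_j(1+H)(1+j-u_j)^2;\ u_j\le r].$$
By Lemma 1(b), we may bound both errors using the smallest possible $\kappa$. The exponential tail of $t-u_t$ then gives (8). ∎

### C. The Exact Tradeoff

**Theorem 1.** In the model of Section II-A, for all $\theta_1>0$, $\theta_2\ge0$ and $0<D_1<\infty$,
$$P^*(D_1,\infty)=\theta_1(1+\kappa_0)+\theta_2 .$$

*Proof.* Take $\kappa=\kappa_0$. By Lemma 2(b), for $1\le t\le T$,
$$J_t(x_t)\ge\theta_1\big(t-\max(u_t,0)\big)-U_{1,t}, \tag{11}$$
and $J_t\ge0$ for all other $t$. Lemma 1(a), (7) and (6) give
$$\theta_1\kappa_0c_0=\theta_1\big(m(\kappa_0)-D_1\big)\le\langle J_t(x_t)\rangle\le c_0\bar w. \tag{12}$$
Hence $P\ge\theta_1(1+\kappa_0)+\theta_2$.

For achievability, use a tree code. In each block send one signal of power $\theta_1(1+\kappa_0)$, labelled by all urgent packets so far. By Lemma 3, these packets are almost surely decodable whenever $Q_t=0$. Thus $U_{1,t}\le\theta_1a_t$, and the average delay is at most $d(\kappa_0)=D_1$. Send the tolerant stream by a separate tree code, with any power above $\theta_2$. ∎

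Tree codes deliver whole packets in order, so Theorem 1 also holds under that requirement.

Theorem 1 also determines the best performance of separate codes on orthogonal subchannels. Applied to each stream alone, it shows that they need total power
$$P^*(D_1,\infty)+\frac{\theta_2}{\sqrt{1+2D_2}-1}. \tag{13}$$

## IV. Delay of the Tolerant Stream

In this section $\theta_1,\theta_2,D_1>0$ are fixed, and $\Delta=P-P^*(D_1,\infty)$.

### A. A Code with Shared Redundancy

**Theorem 2.** In the model of Section II-A,
$$\limsup_{D_2\to\infty}D_2\,\big[P^*(D_1,D_2)-P^*(D_1,\infty)\big]\le\Gamma .$$

*Proof.* Fix $\delta>0$ and positive weights $q_1,\dots,q_K$ with sum 1. Let $\ell$ be a large integer, and put $\eta=\ell^{-1/6}$, $\Lambda=(K+2)\ell$ and $\Delta=\delta/\ell$. A quantity is *negligible* if it decays faster than every power of $\ell$.

*The code.* Divide each tolerant packet into segments of sizes $q_k\theta_2$. A segment has age 0 in its arrival block. Segment $k$ is given one signal per block in two phases:

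- at ages $0,\dots,\ell-1$, with power $(1-\eta)q_k\theta_2/\ell$;
- at ages $k\ell,\dots,(k+2)\ell-1$, with power $\eta q_k\theta_2/\ell$.

It *expires* at age $(k+2)\ell$. Let $\mathcal C_t$ consist of all urgent packets up to block $t$ and all segments that have expired by block $t$. The label of a segment's signal in block $t$ is that segment together with $\mathcal C_t$. Each block also carries a base signal with label $\mathcal C_t$ and power $P-(1+\eta)\theta_2$. The power in every block is at most $P$.

*Decoding.* A segment is *complete* once the service $\sum p_js_{t_j}$ collected by its own signals exceeds its size. Let $\alpha_t$ be the base power plus the power, in block $t$, of the signals whose segments were complete before that block. Let $e_t\le\theta_2$ be the total shortfall of the segments that expire incomplete in block $t$. We claim that $\mathcal C_t$ is decodable at $t$ if
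$$\sum_{v<i\le t}(\theta_1+e_i-\alpha_is_i)<0\qquad\text{for all }0\le v<t. \tag{14}$$

Apply Lemma 3, with $\mathcal N$ equal to $\mathcal C_t$ together with all segments complete by the end of block $t$. Take a nonempty $\mathcal B\subseteq\mathcal N$. Charge each tolerant segment of $\mathcal B$ to its own signals, up to completion or expiry. They cover it strictly if it is complete, and otherwise they cover all but its shortfall. This suffices if $\mathcal B$ misses $\mathcal C_t$.

Otherwise, let $v+1$ be the first block with $\mathcal C_{v+1}\cap\mathcal B\ne\emptyset$. At most $\sum_{v<i\le t}(\theta_1+e_i)$ remains to be covered. The signals counted in $\alpha_{v+1},\dots,\alpha_t$ are still unused, and their labels lie in $\mathcal N$ and meet $\mathcal B$. So (14) proves the claim.

Let $\hat a_t$ be the largest $n\in[0,t]$ that maximizes $\sum_{t-n<i\le t}(\theta_1+e_i-\alpha_is_i)$. Then (14) holds at time $t-\hat a_t$, and so
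$$U_{1,t}\le\theta_1\hat a_t,\qquad U_{2,t}\le\theta_2\Big(\hat a_t+\ell\sum_k(k+2)q_k\Big). \tag{15}$$

*Fluctuation of $\alpha_t$.* It suffices to consider $t>2\Lambda$. Then $(\alpha_t,e_t)$ is a fixed function of the preceding $\Lambda$ gains. Let $\mathcal E_t$ be the event that $|\sum(s_i-1)|\le\sqrt n\,\ln^2\ell$ on every run of $n\ge1$ consecutive blocks inside $(t-2\Lambda,t]$. By Bernstein's inequality, its complement has negligible probability.

Consider the segment $k$ that has age $(k+1)\ell+j$ in block $t$, where $|j|\le\ell$. It is complete before that block exactly when
$$\eta j+(1-\eta)V_k(j)+\eta V'(j)>0 .$$
Here $V_k(j)$ sums $s_i-1$ over its first phase, and $V'(j)$ sums it over the elapsed part of its second phase.

On $\mathcal E_t$, the left side has the sign of $j$ when $|j|>2\ell^{2/3}\ln^2\ell$. For smaller $|j|$ it equals $\eta j+V_k(0)+O(\ell^{1/3}\ln^3\ell)$. So the number of complete segments in the second phase is $\ell+\eta^{-1}\big(V_k(0)+O(\ell^{1/3}\ln^3\ell)\big)$, and none completes in the first phase. Therefore, on $\mathcal E_t$,
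$$\alpha_t=P-\theta_2+\frac{\theta_2}{\ell}\sum_kq_kV_k(0)+O(\ell^{-2/3}\ln^3\ell). \tag{16}$$
The sums $V_k(0)$ run over disjoint windows of length $\ell$, so they are independent with variance $\ell$.

*Mean of $\alpha_t$.* The power spent on incomplete segments in block $t$ is $P-\alpha_t$. By stationarity, its mean is the mean power spent on the segments of one packet until they complete or expire. By Wald's identity this equals the mean service they collect, which is at most $\theta_2$ plus the mean overshoots. By memorylessness, an overshoot has the same mean as the power of the completing signal. That power is $O(\eta/\ell)$ outside an event of negligible probability. Hence
$$\mathsf E\alpha_t\ge P-\theta_2-o(1/\ell). \tag{17}$$

*The urgent delay.* Put $n_0=\lceil\ln^2\ell\rceil$. For large $\ell$ we always have $\alpha_i\ge\theta_1(1+\kappa_0/2)$. So $\hat a_t=n$ implies that, over the last $n$ blocks,
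$$(1+\kappa_0/2)\sum s_i\le(1+\kappa_0/4)n\qquad\text{or}\qquad\sum e_i\ge\theta_1\kappa_0n/4 .$$
The first event has probability at most $e^{-n/C}$.

For the second, $p=\sup_i\Pr\{e_i>0\}$ is negligible, and the $e_i$ in one residue class modulo $\Lambda$ are independent. Hölder's inequality gives $\mathsf E\exp(\sum e_i/\Lambda)\le(1+pe^{\theta_2})^{\lceil n/\Lambda\rceil}$. So the second event has probability at most $\min\{np,\,2e^{-n/(C\Lambda)}\}$. It follows that $\mathsf E[\hat a_t;\ \hat a_t>n_0]$ is negligible.

On $\mathcal E_t$, the last $n_0$ blocks have $e_i=0$. In these blocks $\alpha_i$ falls by at most $\eta\theta_2/\ell$ per step, since one segment of each class expires per block. Throughout them,
$$\alpha_i\ge\underline\alpha:=\alpha_{t-n_0+1}-n_0\eta\theta_2/\ell .$$
So on $\mathcal E_t\cap\{\hat a_t\le n_0\}$, the age $\hat a_t$ is at most the maximizer over $n\le n_0$ of $\sum_{t-n<i\le t}(\theta_1-\underline\alpha s_i)$. Since $\underline\alpha$ is independent of these gains, Lemma 1(a) gives
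$$\mathsf E\hat a_t\le\mathsf E\,d(\kappa_0+\nu)+o(1/\ell),\qquad\nu=\underline\alpha/\theta_1-1-\kappa_0 .$$

By (16) and (17),
$$\mathsf E\nu\ge\frac{\delta+o(1)}{\theta_1\ell},\qquad\mathsf E\nu^2=\frac{\theta_2^2\sum_kq_k^2+o(1)}{\theta_1^2\ell},\qquad\mathsf E|\nu|^3=o(1/\ell).$$
Also $\nu\ge-\kappa_0/2$ for large $\ell$. Taylor's formula yields
$$\mathsf E\hat a_t\le D_1-\frac{c_0}{\theta_1\ell}\Big(\delta-\frac{\chi\theta_2^2}{2\theta_1}\sum_kq_k^2\Big)+o(1/\ell).$$

Whenever the bracket is positive and $\ell$ is large, (15) shows that the delays $D_1$ and $D_2=D_1+\ell\sum_k(k+2)q_k$ are achieved. Since $P^*$ is nonincreasing in $D_2$, the limit superior in the theorem is at most
$$\frac{\chi\theta_2^2}{2\theta_1}\Big(\sum_kq_k^2\Big)\Big(\sum_k(k+2)q_k\Big).$$
Take $q_k=2(K+1-k)/(K(K+1))$. The two sums are $2(2K+1)/(3K(K+1))$ and $(K+8)/3$. Their product tends to $4/9$ as $K\to\infty$. ∎

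The order $1/D_2$ does not depend on out-of-order delivery. With $q_k=1/K$, whole tolerant packets can be released in order with average delay at most $\Lambda+D_1$. Letting $K\to\infty$ gives the constant $9\Gamma/4$.

### B. The Matching Lower Bound

Let $(P,D_1,D_2)$ be achievable. By Theorem 1, $\Delta=\bar w-\theta_1\kappa_0\ge0$, and we may assume $\Delta\le1$. Constants $C$ now depend only on $\theta_1,\theta_2,D_1$ and on their subscripts. Put
$$W_{v,\ell}=\sum_{v<t\le v+\ell}w_t,\qquad\tilde S_{v,\ell}=\sum_{v<t\le v+\ell}(s_t-1).$$

Two lemmas are needed. The first shows that the waste of a nearly optimal code is hard to predict from earlier gains.

**Lemma 5.** Let $g\ge1$, and let $\zeta_v$ be a fixed function of $(s_{v-g},s_{v-g-1},\dots)$ with $|\zeta_v|\le\eta\le1/2$. Then
$$\langle\zeta_vW_{v,\ell}\rangle-\ell\theta_1\kappa_0\,\mathsf E\zeta_v\le\ell\Delta+\frac{\ell\theta_1}{2\chi}(1+C\eta)\,\mathsf E\zeta_v^2+C\big(\sqrt\eta+e^{-g/C}\big).$$

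*Proof.* For the window $(v,v+\ell]$, build all cuts with the margin $\tilde\kappa$ defined by $c(\tilde\kappa)=c_0(1-\zeta_v)$. Both $\tilde\kappa$ and $\kappa_0$ lie in the interval $[\kappa^-,\kappa^+]$ given by $c(\kappa^\pm)=c_0(1\mp\eta)$, whose length is at most $C\eta$.

Let $R_j=\sum_{t>j}J_j(x_t)$. Since $G_j=J_j(x_j)+R_j-R_{j-1}$,
$$\sum_{v<t\le v+\ell}J_t(x_t)=\sum_{v<j\le v+\ell}G_j+R_v-R_{v+\ell}. \tag{18}$$
We average the three parts of (18) over $v$.

For the left side, resample the gains up to block $r=v-g$ when building the cut, but keep $\tilde\kappa$. The resulting $u_t'$ has $\mathsf E[t-u_t']=\mathsf E\,m(\tilde\kappa)$. By (3), $u_t=u_t'$ unless one of them is at most $r$. Lemma 1(b) then gives $\mathsf E|u_t-u_t'|\le Ce^{-(t-r)/C}$. By (11), the left side has average at least
$$\ell\theta_1\big(\mathsf E\,m(\tilde\kappa)-D_1\big)-Ce^{-g/C}.$$

By (8), the sum of the $G_j$ has average at most $c_0\langle(1-\zeta_v)W_{v,\ell}\rangle+Ce^{-g/C}$.

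With the constant margin $\kappa_0$, the averages of $R_v$ and $R_{v+\ell}$ are finite and equal. Let $x_t^\pm$ be the cuts for $\kappa^\pm$. By Lemmas 1(b) and 2(a), changing $\kappa_0$ to $\tilde\kappa$ changes $R_j$ by at most
$$\sum_{t>j}\sum_{i\le j}P_i\,(x_t^+-x_t^-)\,\mathbf 1\{u(x_t^-)\le i\}.$$
Lemma 1(b) gives $\mathsf E[x_t^+-x_t^-]\le C\eta$. By the Cauchy–Schwarz inequality and the exponential tails, each term has mean at most $CP_i\sqrt\eta\,e^{-(t-i)/C}$. So $\langle R_v-R_{v+\ell}\rangle\le C\sqrt\eta$.

Finally, as a function of $c$, the quantity $m$ has first derivative $\kappa$ and second derivative $-1/d''(\kappa)$. Hence
$$m(\tilde\kappa)-D_1\ge c_0\Big[\kappa_0(1-\zeta_v)-\frac{1+C\eta}{2\chi}\zeta_v^2\Big].$$
Insert these bounds in (18), divide by $c_0$, and use $\langle W_{v,\ell}\rangle=\ell(\theta_1\kappa_0+\Delta)$. ∎

The second lemma concerns $f(n)=n^{-1}\langle J_t(S_{t-n})\rangle$. It shows that $f$ must climb from about $\theta_1$ towards $\theta_1+\theta_2$, and that it can only climb slowly.

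**Lemma 6.**

(a) $f(n)\ge\theta_1+\theta_2-(\theta_1D_1+\theta_2D_2)/n$.

(b) $f(n)\le\theta_1+\gamma_n+C_n\Delta$, where $\gamma_n\to0$ does not depend on the scheme.

(c) For integers $K\ge2$ and $\ell\ge8$ with $K\ell\Delta\le A$,
$$f(K\ell)\le f(\ell)+\sqrt{\frac{2\theta_1K\ell\Delta}{3\chi}}+C_{K,A}\,\ell^{-1/12}.$$

*Proof.* (a) Apply Lemma 2(b) to both streams.

(b) Take $\kappa=\kappa_0$. The slack in (11) is nonnegative, as is $J_t(x_t)$ for $t$ outside $[1,T]$. By (12), their total average is at most $c_0\Delta$. Condition on $H/\kappa_0\in[\varepsilon n,\varepsilon n+1]$, an event of some probability $p_n>0$. Under this conditioning, Lemma 1(a) gives
$$\langle J_t(x_t)\rangle\le\theta_1n+C+c_0\Delta/p_n .$$
By Lemma 2(a),
$$J_t(S_{t-n})\le J_t(x_t)+\sum_{t-n<i\le u_t}P_is_i .$$
The last sum has average $P\,\mathsf E(S_{u_t}-S_{t-n})^+$. This is $o(n)$, because $(t-u_t)/n\to1$ in probability and $(S_t-S_{t-n})/n$ is uniformly integrable.

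(c) We have $J_{v+n}(S_v)=\sum_{v<i\le v+n}s_i\partial_iW_{v,n}-W_{v,n}$. So (4) gives
$$nf(n)=\langle W_{v,n}\tilde S_{v,n}\rangle-n\bar w .$$
Split a window of length $K\ell$ into $K$ equal parts. Waste is independent of later gains, so
$$K\ell\,[f(K\ell)-f(\ell)]=\Big\langle W_{v,\ell}\sum_{k=1}^{K-1}\tilde S_{v-k\ell,\,k\ell}\Big\rangle. \tag{19}$$

Let $g=\lceil\sqrt\ell\,\rceil$. Let $\xi_v$ be the sum in (19) with the terms of blocks $v-g+1,\dots,v$ deleted. For $i\le v$, (4) and (5) give
$$\mathsf E[(s_i-1)W_{v,\ell}]=\mathsf E[s_i\,\partial_i(I_v-I_{v+\ell})]\le P_i .$$
So the deleted terms contribute at most $KgP$. Also $\mathsf E\xi_v=0$ and $\mathsf E\xi_v^2\le\ell K^3/3$.

Define $\beta>0$ by $\beta^2=6\chi(K\ell\Delta+\ell^{-1/6})/\theta_1$. Let $\zeta_v$ be $\beta\xi_v/(K^2\ell)$ clipped to $[-\eta,\eta]$, with $\eta=\ell^{-1/3}$. By Bernstein's inequality, the mean absolute change caused by clipping is at most $C_{K,A}\ell^{-2}$. Since $\mathsf E[W_{v,\ell}\mid\mathcal F_v]\le\sum_{v<i\le v+\ell}P_i$, clipping changes the left side of Lemma 5 by at most $C_{K,A}/\ell$. That lemma therefore gives
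$$\frac{\beta}{K^2\ell}\langle\xi_vW_{v,\ell}\rangle\le\ell\Delta+\frac{\theta_1\beta^2}{6\chi K}+C_{K,A}\ell^{-1/6}.$$
Combining this with (19),
$$f(K\ell)-f(\ell)\le\frac{K\ell\Delta+C_{K,A}\ell^{-1/6}}{\beta}+\frac{\theta_1\beta}{6\chi}+\frac{gP}{\ell}.$$
Substituting $\beta$ proves (c). ∎

**Theorem 3.** In the model of Section II-A, for fixed $\theta_1,\theta_2>0$ and $0<D_1<\infty$,
$$\lim_{D_2\to\infty}D_2\,\big[P^*(D_1,D_2)-P^*(D_1,\infty)\big]=\Gamma .$$

*Proof.* Take achievable triples with $D_2\to\infty$ and $\Delta D_2\to\Gamma'<\infty$. By Theorem 2, it remains to show that $\Gamma'\ge\Gamma$.

Fix integers $\ell_0\ge8$ and $K_0\ge2$, and put $A=6\Gamma'+1$. For large $D_2$, choose $\ell=2^j\ell_0$ with $K_0\le3D_2/\ell<2K_0$, and let $K=\lceil3D_2/\ell\rceil$. Then $K\le2K_0$ and
$$3D_2\le K\ell\le3D_2(1+1/K_0),$$
so $K\ell\Delta\le A$ eventually.

Apply Lemma 6(b) at $\ell_0$. Apply Lemma 6(c) to each doubling from $\ell_0$ to $\ell$, where both added terms form geometric series. Apply it once more from $\ell$ to $K\ell$. This gives
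$$f(K\ell)\le\theta_1+\gamma_{\ell_0}+C_{\ell_0}\Delta+C_A\ell_0^{-1/12}+C\sqrt{\ell\Delta}+\sqrt{\frac{2\theta_1K\ell\Delta}{3\chi}}+C_{K_0,A}\,\ell^{-1/12}.$$
On the other hand, Lemma 6(a) gives $f(K\ell)\ge\theta_1+\tfrac23\theta_2-o(1)$.

Note that $\ell\Delta\le A/K_0$. Let $D_2\to\infty$, and then let $\ell_0,K_0\to\infty$. We obtain $\tfrac23\theta_2\le\sqrt{2\theta_1\Gamma'/\chi}$, which is $\Gamma'\ge2\chi\theta_2^2/(9\theta_1)=\Gamma$. ∎

## V. Numerical Results

Table I evaluates the formulas. The third column is the minimum energy per bit of a single stream without feedback, $(1+\kappa_0)\ln2$. It tends to $-1.59$ dB as $D_1\to\infty$. The fourth column is the whole-block delay that the queue of [1] attains at the same power.

**Table I.** Delays are in blocks, and $\Gamma$ is given for $\theta_1=\theta_2=1$.

| $D_1$ | $\kappa_0$ | $E_b/N_0$ (dB) | Delay with feedback | $\Gamma$ |
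|---|---|---|---|---|
| 1.5 | 1 | 1.42 | 0.75 | 0.56 |
| 4 | 0.5 | 0.17 | 1.33 | 1.19 |
| 12 | 0.25 | −0.62 | 2.40 | 2.49 |
| 60 | 0.1 | −1.18 | 5.45 | 6.46 |

For example, let $\theta_1=\theta_2=1$ and $D_1=4$, so that $P^*(D_1,\infty)=2.5$. At $P=2.51$, separate codes need $D_2\ge5100$ blocks by (13). The leading term $\Gamma/\Delta$ for joint coding is about 119 blocks. This last figure is asymptotic and is not a guarantee at $\Delta=0.01$, because the error terms in Theorem 2 decay slowly.

## VI. Conclusion

We studied the service that an i.i.d. block Rayleigh channel can provide without feedback, for unlimited bandwidth and long packets. The minimum power is found exactly for every average delay of an urgent stream, alone or together with traffic that has no delay constraint. A large but finite delay $D_2$ for that traffic costs $(\Gamma+o(1))/D_2$ more, so separate coding is suboptimal in order.

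The value of $P^*(D_1,D_2)$ for general finite pairs remains open, as does the best constant under in-order delivery. Lemma 4 relies on exponential service, and other fading laws or a fixed SNR will need further ideas.
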